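\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\intr}{int}

\begin{document}

\title{Existence of fixed points for compositions\\ and networks of strict pseudocontractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a composition of strict pseudocontractions must have a fixed point. Let $C$ be any noncompact, bounded, closed and convex subset of a Hilbert space. Every composition of an $\alpha$- and a $\beta$-strict pseudocontraction of $C$ has a fixed point if and only if $\alpha+\beta\leq 0$. This range is wider than the one in which the composition is again a strict pseudocontraction. Outside it, even approximate fixed points can fail to exist. More generally, for any finite system of strict pseudocontractions coupled by an irreducible stochastic matrix, we prove that the fixed point property is equivalent to the positive semidefiniteness of one explicit matrix. For operators defined on the whole space, we find all constants for which the Bauschke--Moursi formula for the range of the displacement remains true. We also construct a path which converges strongly to a fixed point.
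\end{abstract}

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\HH$. An operator $T:C\to\HH$ is an $\alpha$\textit{-strict pseudocontraction}, where $\alpha<1$, if
\begin{equation}\label{e-SPC}
\|T(x)-T(y)\|^2\leq\|x-y\|^2+\alpha\|(x-T(x))-(y-T(y))\|^2
\end{equation}
for all $x,y\in C$. The case $\alpha=0$ gives the nonexpansive operators, and $\alpha<0$ gives the averaged ones. Browder and Petryshyn \cite{BP67} introduced this class and proved that $T$ has a fixed point if $C$ is bounded and $T(C)\subseteq C$. Lipschitz continuity alone does not suffice for such a theorem unless $C$ is compact \cite{LS85}.

The operators used in iterative methods are usually built from simpler ones by compositions and convex combinations. Both operations preserve averagedness \cite{OY02}. For strict pseudocontractions, also called conically averaged operators, composition is more delicate. Bartz, Dao and Phan \cite[Prop.~2.5]{BDP22} proved that the composition $UT$ of an $\alpha$- and a $\beta$-strict pseudocontraction is a strict pseudocontraction if $\alpha+\beta<\alpha\beta$; see also \cite{GM21}. Cegielski \cite[Cor.~3.7]{Ceg23} showed that this fails if $\alpha+\beta>\alpha\beta$. He also found a second, weaker inequality, $\alpha+\beta<0$, which is the exact condition for the identity $\Fix UT=\Fix T\cap\Fix U$ to hold whenever its right-hand side is nonempty. Regularity of such compositions was studied in \cite{CRZ25}. The convergence theorems in \cite{Ceg23} assume that a fixed point exists. To our knowledge, existence on general bounded convex sets has been available only for those constants which make the composition a pseudocontraction.

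On the whole space, existence is a question about the range of the displacement $\Id-T_m\cdots T_1$. Bauschke \cite{Bau03} proved that every composition of metric projections has approximate fixed points. After an extension to firmly nonexpansive operators in \cite{BMMW12}, Bauschke and Moursi \cite[Th.~4.1]{BM20} obtained the formula
\begin{equation}\label{e-BM}
\cl\ran(\Id-T_m\cdots T_1)=\cl\sum_{i=1}^m\ran(\Id-T_i)
\end{equation}
for nonexpansive operators, all but at most one of which are averaged. These results lead to the following questions.

\begin{enumerate}
\item For which $\alpha_1,\dots,\alpha_m$ does every composition of $\alpha_i$-strict pseudocontractions of a bounded closed convex set have a fixed point? Does the answer depend on the set?
\item What is the answer when compositions and convex combinations are used together?
\item For which $\alpha_1,\dots,\alpha_m$ does (\ref{e-BM}) hold?
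\end{enumerate}

We answer all three questions. The answer to question~1 is the same for every noncompact set. Either all $\alpha_i\leq0$, or exactly one $\alpha_i$ is positive, the others are negative, and
\begin{equation}\label{e-intro}
\sum_{i=1}^m\frac1{\alpha_i}\geq0.
\end{equation}
For comparison, the composition rule in \cite[Th.~2.7]{BDP22} and \cite[Th.~3.10]{Ceg23} requires this sum to exceed $1$. Question~2 is answered by a matrix inequality. Formula (\ref{e-BM}) holds exactly when the condition from question~1 is satisfied and $\alpha_i+\alpha_k<0$ for all $i\neq k$. It turns out to hold for the same constants as the identity for common fixed points mentioned above.

Several of our tools are classical. We use the method of continuity, Browder's regularization \cite{Bro67}, Minty's argument for several operators (cf.\ \cite{BCP20}), and the uniform boundedness argument of Brezis and Haraux \cite{BH76}. Passing from a composition to a product space is also standard, see \cite{Bau03}. Sufficient conditions of monotonicity type for networks of operators defined on the whole space appear in \cite{CP20,WK20}. In our setting the operators are given only on $C$, which may have empty interior and no symmetries, and both the solutions and the counterexamples must be constructed inside $C$.

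The main results are Theorem~\ref{t-main} in Subsection~\ref{ss-bdd} (questions 1 and 2) and Theorem~\ref{t-range} in Subsection~\ref{ss-range} (question 3). Section~\ref{s-conv} contains a strong convergence theorem and examples.

\section{Preliminaries}

For $\lambda>0$ we write $T_\lambda:=\Id+\lambda(T-\Id)$. For $\alpha<1$ and for elements $\xi,\eta$ of any real inner product space, put
\begin{align}
Q_\alpha(\xi,\eta)&:=\|\xi\|^2-\|\eta\|^2+\alpha\|\xi-\eta\|^2\label{e-Q1}\\
&=(1+\alpha)\|\xi\|^2-2\alpha\langle\xi,\eta\rangle-(1-\alpha)\|\eta\|^2\label{e-Q2}\\
&=2\langle\xi,\xi-\eta\rangle-(1-\alpha)\|\xi-\eta\|^2.\label{e-Q3}
\end{align}
From (\ref{e-Q2}) and (\ref{e-Q3}), respectively, we obtain for $\theta\in[0,1]$ and $\delta>0$
\begin{gather}
Q_\alpha(\xi,\theta\zeta+(1-\theta)d)=\theta Q_\alpha(\xi,\zeta)+(1-\theta)Q_\alpha(\xi,d)+\theta(1-\theta)(1-\alpha)\|\zeta-d\|^2,\label{e-conc}\\
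Q_\alpha(\xi,\xi+\delta(\eta-\xi))=\delta\,Q_{1-\delta(1-\alpha)}(\xi,\eta).\label{e-rel}
\end{gather}

\begin{definition}
Let $\alpha<1$. An operator $T:C\to\HH$ is called:
\begin{enumerate}
\item[(a)] an $\alpha$\textit{-strict pseudocontraction} ($\alpha$-SPC) if $Q_\alpha(x-y,T(x)-T(y))\geq0$ for all $x,y\in C$, which is (\ref{e-SPC});
\item[(b)] \textit{nonexpansive} (NE) if it is a $0$-SPC, and \textit{firmly nonexpansive} (FNE) if it is a $(-1)$-SPC;
\item[(c)] an $\alpha$\textit{-demicontraction} if $\Fix T\neq\emptyset$ and $Q_\alpha(x-z,T(x)-z)\geq0$ for all $x\in C$ and $z\in\Fix T$.
\end{enumerate}
\end{definition}

By (\ref{e-Q3}), every SPC is Lipschitz continuous. The metric projection $P_D$ onto a nonempty closed convex set $D$ is FNE, that is,
\[
\langle x-y,P_D(x)-P_D(y)\rangle\geq\|P_D(x)-P_D(y)\|^2 .
\]
By (\ref{e-rel}), $(P_D)_\lambda$ is a $(1-2/\lambda)$-SPC. We shall need the following theorem of Lin and Sternfeld.

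\begin{proposition}[\cite{LS85}]\label{p-LS}
If $D$ is a noncompact closed convex subset of a Banach space, then there is a Lipschitz operator $F:D\to D$ with $\inf_{\xi\in D}\|\xi-F(\xi)\|>0$.
\end{proposition}

Throughout, $I:=\{1,\dots,m\}$ and $W=(w_{ik})_{i,k\in I}$ is an irreducible stochastic matrix. By the Perron--Frobenius theorem there is a unique probability vector $\pi$ with $W^\top\pi=\pi$, and all $\pi_i>0$. Moreover, $\ker(\Id-W)$ consists of the constant vectors, $\ker(\Id-W^\top)=\R\pi$, and $\ran(\Id-W)=\pi^\perp$. Matrices act on $\HH^m$ by $(Wy)_i:=\sum_kw_{ik}y_k$. For $y\in\HH^m$ and its subvectors we use the norm $\|y\|:=\max_i\|y_i\|$.

\begin{definition}
The \textit{network operator} of $T_i:C\to C$, $i\in I$, is
\[
\Phi:C^m\to C^m,\qquad \Phi(y):=\big(T_i((Wy)_i)\big)_{i\in I}.
\]
\end{definition}

Thus the input of each operator is a convex combination of the outputs. We have two main examples in mind.

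\begin{example}\label{ex-cyc}
Let $m\geq2$ and $S:=T_m\cdots T_1$. Take the \textit{cyclic matrix}, defined by $(Wy)_i=y_{i-1}$, where $y_0:=y_m$. Then $\pi_i=1/m$, and the linear map $y\mapsto y_m$ is a bijection of $\Fix\Phi$ onto $\Fix S$. For $y=(T_1(x),\dots,T_{m-1}\cdots T_1(x),x)$ we have
\[
y-\Phi(y)=(0,\dots,0,x-S(x)).
\]
Conversely, by Lipschitz continuity, $\|y_m-S(y_m)-v\|$ is at most a constant multiple of $\|y-\Phi(y)-(0,\dots,0,v)\|$ for all $y$ and $v$. Hence $v$ belongs to $\ran(\Id-S)$, or to its closure, if and only if $(0,\dots,0,v)$ belongs to $\ran(\Id-\Phi)$, or to its closure, respectively.
\end{example}

\begin{example}\label{ex-str}
Divide $I$ into disjoint nonempty ordered strings $I_1,\dots,I_n$, where $n\geq2$. Let $S_s$ be the composition of the operators along $I_s$, and let
\[
S:=\sum_{s=1}^nw_sS_s,\qquad w_s>0,\quad\sum_sw_s=1 .
\]
This is the string-averaging operator of \cite{CEH01}. Define $W$ as follows. The first operator of each string has the input $\sum_sw_sy_{l(s)}$, where $l(s)$ is the last index of $I_s$. The input of any other operator is the output of its predecessor. Then $W$ is irreducible, and $\pi_i$ is proportional to $w_s$ for $i\in I_s$. The linear map $y\mapsto\sum_sw_sy_{l(s)}$ is a bijection of $\Fix\Phi$ onto $\Fix S$. If $y$ consists of the outputs obtained while evaluating $S(x)$, then $\|y-\Phi(y)\|$ is at most a constant multiple of $\|x-S(x)\|$.
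\end{example}

\section{Fixed points of networks of strict pseudocontractions}

From now on $\alpha=(\alpha_1,\dots,\alpha_m)\in(-\infty,1)^m$ and $Q_i:=Q_{\alpha_i}$.

\subsection{Admissible and rigid networks}

For $y\in\HH^m$ define
\begin{equation}\label{e-q}
q(y):=-\sum_{i\in I}\pi_iQ_i((Wy)_i,y_i).
\end{equation}
Then $q(y)=\sum_{i,k}G_{ik}\langle y_i,y_k\rangle$ for the symmetric matrix
\[
G:=\operatorname{diag}(\pi_i)-W^\top\operatorname{diag}(\pi_i)W-(\Id-W)^\top\operatorname{diag}(\pi_i\alpha_i)(\Id-W).
\]

\begin{definition}
The pair $(W,\alpha)$ is called:
\begin{enumerate}
\item[(a)] \textit{admissible} if $G$ is positive semidefinite;
\item[(b)] \textit{rigid} if the only vectors $y_1,\dots,y_m\in\R^m$ satisfying
\begin{equation}\label{e-rigid}
Q_i((Wy)_i,y_i)\geq0\quad\text{for all }i\in I
\end{equation}
are those with $y_1=\dots=y_m$.
\end{enumerate}
\end{definition}

For an admissible pair, $q\geq0$ on $\HH^m$. For a rigid pair, the implication in (b) holds in every Hilbert space, because $m$ vectors span a space of dimension at most $m$.

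If the pair is not admissible, then a weighted sum of the expressions in (\ref{e-rigid}) can be made positive. The next lemma makes all of them positive at once.

\begin{lemma}\label{l-plane}
Suppose that $(W,\alpha)$ is not admissible, and let $e\in\R^2\setminus\{0\}$. Then every neighborhood of $(e,\dots,e)$ contains a point $p\in(\R^2)^m$ with $Q_i((Wp)_i,p_i)>0$ for all $i\in I$. In particular, every rigid pair is admissible.
\end{lemma}

\begin{proof}
By homogeneity we may assume that $\|e\|=1$. Let $f$ be a unit vector orthogonal to $e$. Choose $s\in\R^m$ with $\kappa:=-q(s)>0$, and put $g_i:=Q_i((Ws)_i,s_i)$. Since $\sum_i\pi_i(\kappa-g_i)=0$, there is $h\in\R^m$ with $2((Wh)_i-h_i)=\kappa-g_i$ for all $i$. For $p_i:=(1+t^2h_i)e+ts_if$, formula (\ref{e-Q1}) gives
\[
Q_i((Wp)_i,p_i)=t^2g_i+2t^2((Wh)_i-h_i)+O(t^4)=\kappa t^2+O(t^4).
\]
This is positive for small $t>0$. Such a $p$ is not constant, since $Q_i(\xi,\xi)=0$.
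\end{proof}

\subsection{Fixed points in bounded sets}\label{ss-bdd}

We precede the main theorem by three lemmas. The first one is a demiclosedness principle.

\begin{lemma}\label{l-demi}
Let $(W,\alpha)$ be admissible, let $C$ be nonempty, closed and convex, and let $T_i:C\to C$ be an $\alpha_i$-SPC, $i\in I$. Then:
\begin{enumerate}
\item[$\mathrm{(i)}$] If $y^n\in C^m$, $y^n\rightharpoonup y^*$ and $y^n-\Phi(y^n)\to0$, then $y^*\in\Fix\Phi$.
\item[$\mathrm{(ii)}$] The set $\Fix\Phi$ is closed and convex.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $y^*\in C^m$, and put $g:=y^*-\Phi(y^*)$ and $c:=\sum_i\pi_i(1-\alpha_i)\|g_i\|^2$. For $y\in C^m$, let $\eta:=y-y^*$ and $r:=y-\Phi(y)$. Since $\Phi(y)-\Phi(y^*)=\eta+g-r$, we have
\[
\sum_i\pi_iQ_i((W\eta)_i,\eta_i+g_i-r_i)\geq0.
\]
By (\ref{e-Q2}), there is a continuous linear functional $\Lambda$, depending on $g$, such that
\[
\sum_i\pi_iQ_i((W\eta)_i,\eta_i+g_i)=-q(\eta)+\Lambda(\eta)-c\leq\Lambda(\eta)-c.
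\]

(i) Taking $y=y^n$ gives $c\leq\Lambda(y^n-y^*)+o(1)\to0$. Hence $g=0$.

(ii) Closedness follows from continuity. Let $y^*$ be a convex combination of $y',y''\in\Fix\Phi$. Then $c\leq\Lambda(y'-y^*)$ and $c\leq\Lambda(y''-y^*)$. The same convex combination of these inequalities gives $c\leq0$.
\end{proof}

Next we regularize the operators with nonnegative constants. Put
\[
J:=\{j\in I:\alpha_j\geq0\}.
\]
If all $\alpha_i<0$, then in all estimates involving $J$ we replace $\alpha$ by the zero vector, so that $J=I$. This is allowed because the $T_i$ are then NE, and $(W,0)$ is admissible by the convexity of $\|\cdot\|^2$. Thus $J$ is always nonempty. For $\theta\in[0,1)$ and $u\in C^J$, consider the system
\begin{equation}\label{e-reg}
x=Wy,\qquad y_j=\theta T_j(x_j)+(1-\theta)u_j\ \ (j\in J),\qquad y_i=T_i(x_i)\ \ (i\notin J).
\end{equation}
The operators $\theta T_j$ need not be contractions, so the solvability of (\ref{e-reg}) requires a proof.

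\begin{lemma}\label{l-reg}
Under the assumptions of Lemma~\ref{l-demi}:
\begin{enumerate}
\item[$\mathrm{(i)}$] System $(\ref{e-reg})$ has a unique solution $y=Y_\theta(u)\in C^m$, and $Y_\theta$ is Lipschitz with a constant $M$ independent of $\theta$.
\item[$\mathrm{(ii)}$] If $\theta_n\to1$ and $Y_{\theta_n}(u)\rightharpoonup y^*$, then $y^*\in\Fix\Phi$. Consequently, if $\Fix\Phi=\emptyset$, then $\|Y_\theta(u)\|\to\infty$ as $\theta\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $L\geq1$ be a common Lipschitz constant of the $T_i$. Then $\Phi$ is $L$-Lipschitz. Suppose that $y$ and $y'$ solve (\ref{e-reg}) for the same $\theta$ and for $u$ and $u'$, respectively. Put
\[
\eta:=y-y',\qquad \xi:=W\eta,\qquad \zeta:=\Phi(y)-\Phi(y'),\qquad d:=u-u'.
\]
We have $Q_i(\xi_i,\zeta_i)\geq0$ for all $i$. Moreover, $\eta_i=\zeta_i$ for $i\notin J$, and $\eta_j=\theta\zeta_j+(1-\theta)d_j$ for $j\in J$. By admissibility, $\sum_i\pi_iQ_i(\xi_i,\eta_i)\leq0$. Applying (\ref{e-conc}), dropping the terms $Q_i(\xi_i,\zeta_i)$ and dividing by $1-\theta$, we obtain
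\begin{equation}\label{e-key}
\sum_{j\in J}\pi_j\Big(Q_j(\xi_j,d_j)+\theta(1-\alpha_j)\|\zeta_j-d_j\|^2\Big)\leq0.
\end{equation}
Since $\alpha_j\geq0$ on $J$, formula (\ref{e-Q1}) now gives $\sum_{J}\pi_j\|\xi_j\|^2\leq\sum_J\pi_j\|d_j\|^2\leq\|d\|^2$. Therefore, with $M:=L(\min_i\pi_i)^{-1/2}$,
\[
\|\eta_j\|\leq\theta L\|\xi_j\|+(1-\theta)\|d\|\leq M\|d\|,\qquad j\in J.
\]
For $i\notin J$ the operator $T_i$ is NE, so $\|\eta_i\|\leq\sum_kw_{ik}\|\eta_k\|$. Lemma~\ref{l-max} in the Appendix yields
\begin{equation}\label{e-max}
\|\eta\|=\max_{j\in J}\|\eta_j\|\leq M\|d\|.
\end{equation}
This proves uniqueness and the Lipschitz estimate.

It remains to prove existence. For $\theta=0$ we fix $y_j=u_j$, $j\in J$, and consider the operator $(y_i)_{i\notin J}\mapsto(T_i((Wy)_i))_{i\notin J}$. It multiplies the vector of distances between corresponding coordinates by at most the matrix $W':=(w_{ik})_{i,k\notin J}$. By Lemma~\ref{l-max}, some power of this operator is a contraction. Hence it has a fixed point, and $Y_0$ is defined on $C^J$.

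Suppose that $Y_\theta$ is defined on $C^J$. Let $0\leq\sigma\leq1/(2LM)$ and $u\in C^J$. By the convexity of $C$, the operator
\[
y\longmapsto Y_\theta\big((\sigma\Phi(y)_j+(1-\sigma)u_j)_{j\in J}\big)
\]
is well defined and maps $C^m$ into itself. Its Lipschitz constant is at most $1/2$, so it has a fixed point. This point solves (\ref{e-reg}) for $u$ and for the parameter $\theta'$ given by $1-\theta'=(1-\sigma)(1-\theta)$. The bound on $\sigma$ does not depend on $\theta$, so every parameter in $[0,1)$ is reached in finitely many steps.

(ii) For $y=Y_\theta(u)$, the nonzero coordinates of $y-\Phi(y)$ are $(1-\theta)(u_j-T_j(x_j))$. Thus, for fixed $u$,
\begin{equation}\label{e-res}
\|y-\Phi(y)\|=O\big((1-\theta)(1+\|y\|)\big).
\end{equation}
Now apply Lemma~\ref{l-demi}(i) and the fact that a bounded sequence has a weakly convergent subsequence.
\end{proof}

The third lemma shows that a network which is not admissible can reproduce the fixed point problem of an arbitrary Lipschitz operator. Let $E$ be a real Hilbert space. For $v=(v^1,v^2)\in\R^2$, $\xi\in E$ and $z=(z^1,z^2)$ in the Hilbert sum $E\oplus E$, write
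\[
v\xi:=(v^1\xi,v^2\xi)\in E\oplus E,\qquad v\cdot z:=v^1z^1+v^2z^2\in E.
\]
Then $\langle z,v\xi\rangle=\langle v\cdot z,\xi\rangle$ and $u\cdot(v\xi)=\langle u,v\rangle\xi$. Let $\Delta\subseteq\R^2$ be the triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$.

\begin{lemma}\label{l-sim}
If $(W,\alpha)$ is not admissible, then there is $\varepsilon\in(0,\frac12]$ with the following property. Let $C\subseteq\HH$ and $D\subseteq E$ be nonempty, closed and convex. Let $V:E\oplus E\to\HH$ be a bounded linear operator such that
\[
\|V^*V-\Id\|\leq\varepsilon\qquad\text{and}\qquad V(v\xi)\in C\ \text{ for all }v\in\Delta,\ \xi\in D.
\]
Then, for every Lipschitz operator $F:D\to D$, there are $\alpha_i$-SPCs $T_i:C\to C$ such that:
\begin{enumerate}
\item[$\mathrm{(i)}$] If $\inf_{\xi\in D}\|\xi-F(\xi)\|>0$, then $\inf_{y\in C^m}\|y-\Phi(y)\|>0$.
\item[$\mathrm{(ii)}$] The set $\Fix\Phi$ is the image of $\Fix F$ under an injective linear map.
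\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1. Vectors in the plane.} Fix $\delta\in(0,1)$ so small that $\beta_i:=1-\delta(1-\alpha_i)\in(0,1)$ for all $i$. Let $e:=(\frac13,\frac13)$, and let $p$ be as in Lemma~\ref{l-plane}. Put
\[
u:=Wp,\qquad v_i:=u_i+\frac{p_i-u_i}{\delta},\qquad h_i:=(1+\beta_i)u_i-\beta_iv_i.
\]
All these vectors tend to $e$ as $p\to(e,\dots,e)$. We can therefore fix $p$ such that, for all $i,k$,
\[
p_i\neq0,\qquad v_i\in\Delta,\qquad \tau_i:=\langle h_i,u_i\rangle>0,\qquad\langle h_i,v_k\rangle>0.
\]
Put $\ell_i:=h_i/\tau_i$, so that $\langle\ell_i,u_i\rangle=1$. By (\ref{e-rel}),
\[
c_i:=Q_{\beta_i}(u_i,v_i)=\delta^{-1}Q_i(u_i,p_i)>0.
\]

\textit{Step 2. The operators.} Write $V=V_0|V|$, where $|V|:=(V^*V)^{1/2}$ and $V_0$ is a linear isometry. Put $V^+:=|V|^{-1}V_0^*$. Then
\[
V^+V=\Id,\qquad\|V-V_0\|\leq\varepsilon,\qquad\|V^+-V_0^*\|\leq2\varepsilon.
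\]
Choose $\rho\in(0,1)$ so small that $K_1:=F_\rho$ differs from $\Id$ by an $\varepsilon$-Lipschitz operator. Put $K_i:=\Id$ for $i\neq1$, and define
\[
U_i(x):=V\big(v_i\,K_i(P_D(\ell_i\cdot V^+x))\big),\qquad T_i:=(1-\delta)\Id+\delta U_i.
\]
These operators map $C$ into $C$. By (\ref{e-rel}), $T_i$ is an $\alpha_i$-SPC if $U_i$ is a $\beta_i$-SPC. We prove the latter for small $\varepsilon$, omitting the index $i$. In this step the constants in $O(\cdot)$ depend only on the data of Step~1.

Let $x,x'\in C$, $d:=x-x'$ and $\xi:=P_D(\ell\cdot V^+x)-P_D(\ell\cdot V^+x')$. Since $P_D$ is FNE, we have $\langle\ell\cdot V^+d,\xi\rangle\geq\|\xi\|^2$, and so $\|\xi\|\leq2\|\ell\|\|d\|$. It follows that
\begin{equation}\label{e-err}
\begin{gathered}
\langle\ell\cdot V_0^*d,\xi\rangle-\|\xi\|^2\geq-O(\varepsilon)\|d\|^2,\\
\|U(x)-U(x')-V_0(v\xi)\|\leq O(\varepsilon)\|d\|.
\end{gathered}
\end{equation}
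We use the identity
\begin{equation}\label{e-id}
Q_\beta(d,V_0(v\xi))=(1+\beta)\|d-V_0(u\xi)\|^2+c\|\xi\|^2+2\tau\big(\langle\ell\cdot V_0^*d,\xi\rangle-\|\xi\|^2\big).
\end{equation}
To check it, expand the right-hand side and compare with (\ref{e-Q2}), using
\[
\tau\ell=(1+\beta)u-\beta v\qquad\text{and}\qquad(1+\beta)\|u\|^2+c-2\tau=-(1-\beta)\|v\|^2.
\]
Since $\|d\|^2\leq2\|d-V_0(u\xi)\|^2+2\|u\|^2\|\xi\|^2$, the sum of the first two terms on the right of (\ref{e-id}) is at least $\kappa\|d\|^2$, where $\kappa:=\frac12\min\{1,c/\|u\|^2\}$. Hence (\ref{e-err}) yields
\[
Q_\beta(d,U(x)-U(x'))\geq(\kappa-O(\varepsilon))\|d\|^2.
\]
We fix $\varepsilon$ so that the right-hand side is nonnegative for all $i$. This choice does not depend on $C$, $D$, $V$ or $F$.

\textit{Step 3. Approximate fixed points.} The matrices
\[
A:=\delta(\Id-(1-\delta)W)^{-1}=\delta\sum_{n\geq0}(1-\delta)^nW^n\qquad\text{and}\qquad B:=WA
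\]
are stochastic, and by irreducibility their entries are positive. From $p=(1-\delta)Wp+\delta v$ we obtain $p=Av$ and $u=Bv$. Define the matrix $N$ by $N_{ik}:=B_{ik}\langle\ell_i,v_k\rangle$. Its entries are positive, and $\sum_kN_{ik}=\langle\ell_i,u_i\rangle=1$. Thus $N$ is stochastic too.

Let $y\in C^m$, $x:=Wy$ and $r:=\|y-\Phi(y)\|$. In this step $O(r)$ denotes a term of norm at most $r$ times a constant independent of $y$. Put $\zeta_i:=P_D(\ell_i\cdot V^+x_i)$ and $\xi_i:=K_i(\zeta_i)\in D$. Then $y_i=(1-\delta)(Wy)_i+\delta V(v_i\xi_i)+O(r)$, which gives
\begin{equation}\label{e-yx}
y_i=\sum_kA_{ik}V(v_k\xi_k)+O(r),\qquad x_i=\sum_kB_{ik}V(v_k\xi_k)+O(r).
\end{equation}
Hence $\ell_i\cdot V^+x_i=\sum_kN_{ik}\xi_k+O(r)$. The last sum belongs to $D$ and $P_D$ is NE, so
\begin{equation}\label{e-N}
\zeta_i=\sum_kN_{ik}\xi_k+O(r),\qquad i\in I.
\end{equation}
For $i\neq1$ we have $\zeta_i=\xi_i$, and therefore
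\[
\|\xi_i-\xi_1\|\leq(1-N_{i1})\max_k\|\xi_k-\xi_1\|+O(r).
\]
Since all $N_{i1}>0$, it follows that $\xi_i=\xi_1+O(r)$ for all $i$. Now (\ref{e-N}) with $i=1$ gives
\[
\rho\|\zeta_1-F(\zeta_1)\|=\|\zeta_1-\xi_1\|=O(r),
\]
which proves (i).

If $r=0$, then all $\xi_i$ are equal to one point $\zeta\in\Fix F$, and (\ref{e-yx}) gives $y_i=V(p_i\zeta)$. Conversely, let $\zeta\in\Fix F$ and $y_i:=V(p_i\zeta)$. Then $y\in C^m$, because $p_i=(Av)_i\in\Delta$. Moreover, $x_i=V(u_i\zeta)$ and $\ell_i\cdot V^+x_i=\zeta$, so $T_i(x_i)=y_i$. The map $\zeta\mapsto(V(p_i\zeta))_{i\in I}$ is linear and injective, which proves (ii).
\end{proof}

We can now state the main result. Compact sets must be excluded in its part (ii) because of Schauder's theorem. Part (iii) shows that the same threshold is nevertheless visible in the plane.

\begin{theorem}\label{t-main}
Let $C\subseteq\HH$ be nonempty, bounded, closed and convex.
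\begin{enumerate}
\item[$\mathrm{(i)}$] If $(W,\alpha)$ is admissible, then for all $\alpha_i$-SPCs $T_i:C\to C$ the set $\Fix\Phi$ is nonempty, closed and convex.
\item[$\mathrm{(ii)}$] If $(W,\alpha)$ is not admissible and $C$ is not compact, then there are $\alpha_i$-SPCs $T_i:C\to C$ with $\inf_{y\in C^m}\|y-\Phi(y)\|>0$.
\item[$\mathrm{(iii)}$] If $(W,\alpha)$ is not admissible and $C$ is not contained in a line, then there are $\alpha_i$-SPCs $T_i:C\to C$ for which $\Phi$ has exactly two fixed points.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This follows from Lemmas \ref{l-demi}(ii) and \ref{l-reg}(ii).

In (ii) and (iii) we may translate and dilate $C$. Indeed, conjugation by such maps preserves the class of $\alpha_i$-SPCs, and these maps commute with $W$. Let $\varepsilon$ be given by Lemma~\ref{l-sim}.

(ii) The set $C$ is weakly compact but not compact. Hence it contains a sequence $c_n\rightharpoonup c\in C$ such that $\|c_n-c\|$ has a positive limit. We may assume that $c=0$ and $\|c_n\|\to1$. Choosing a subsequence inductively, we may also assume that
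\[
\big|\|c_n\|^2-1\big|+2\sum_{k<n}|\langle c_k,c_n\rangle|\leq2^{-n}\varepsilon,\qquad n\geq1.
\]
Take $E:=\ell^2$ and
\[
D:=\Big\{\xi\in\ell^2:\xi_n\geq0,\ \sum_n\xi_n\leq1\Big\},\qquad V(\xi,\eta):=\sum_n(\xi_nc_{2n-1}+\eta_nc_{2n}).
\]
The Gram matrix of $(c_n)$ differs from the identity by a matrix whose entries have absolute sum at most $\varepsilon$. Thus $V$ is bounded and $\|V^*V-\Id\|\leq\varepsilon$. For $v\in\Delta$ and $\xi\in D$, the point $V(v\xi)$ is a limit of convex combinations of $0,c_1,c_2,\dots$, so it lies in $C$. The set $D$ is closed, convex and not compact. It remains to apply Lemma~\ref{l-sim}(i) to the operator $F$ from Proposition~\ref{p-LS}.

(iii) The set $C$ contains a small right isosceles triangle. We may assume that its vertices are $0,c_1,c_2$, with $c_1,c_2$ orthonormal. Apply Lemma~\ref{l-sim}(ii) with $E:=\R$, $D:=[0,1]$, $V(s,t):=sc_1+tc_2$ and $F(\xi):=\xi^2$.
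\end{proof}

For compositions and for string averaging, admissibility can be expressed by one scalar inequality.

\begin{definition}
A vector $c\in\R^n$, $n\geq2$, is \textit{compensated} if either all $c_i\leq0$, or exactly one $c_i$ is positive, the others are negative, and $\sum_i1/c_i\geq0$.
\end{definition}

For $n=2$ this means that $c_1+c_2\leq0$.

\begin{corollary}\label{c-comp}
Let $m\geq2$, and let $C\subseteq\HH$ be bounded, closed, convex and not compact. The following conditions are equivalent:
\begin{enumerate}
\item[$\mathrm{(i)}$] $\alpha$ is compensated;
\item[$\mathrm{(ii)}$] $S:=T_m\cdots T_1$ has a fixed point for all $\alpha_i$-SPCs $T_i:C\to C$;
\item[$\mathrm{(iii)}$] $\inf_{x\in C}\|x-S(x)\|=0$ for all $\alpha_i$-SPCs $T_i:C\to C$.
\end{enumerate}
If they hold, then $\Fix S$ is closed and convex.
\end{corollary}

\begin{proof}
For the cyclic matrix the squared norms in (\ref{e-q}) cancel, and
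\begin{equation}\label{e-qcyc}
q(y)=-\frac1m\sum_i\alpha_i\|a_i\|^2,\qquad a_i:=y_{i-1}-y_i.
\end{equation}
The only restriction on the $a_i$ is $\sum_ia_i=0$. By Lemma~\ref{l-const}(i), the pair is admissible if and only if $\alpha$ is compensated. Now use Theorem~\ref{t-main} and Example~\ref{ex-cyc}.
\end{proof}

For $c\in\R^n$, $n\geq1$, define $\gamma(c):=(\sum_i1/c_i)^{-1}$ in two cases: when all $c_i<0$, and when exactly one $c_i$ is positive, the others are negative and $\sum_i1/c_i>0$. Put $\gamma(c):=0$ if $\max_ic_i=0$, and $\gamma(c):=+\infty$ in the remaining cases. When $\gamma(c)<1$, this is the known SPC constant of a composition \cite{BDP22,Ceg23}. The next corollary shows that the same number also decides existence when it is at least $1$.

\begin{corollary}\label{c-str}
Let $S$ be the string-averaging operator of Example~\ref{ex-str}, and put $\gamma_s:=\gamma((\alpha_i)_{i\in I_s})$. Then Corollary~\ref{c-comp} holds for $S$ with condition $\mathrm{(i)}$ replaced by the following one: all $\gamma_s$ are finite, and the vector
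\[
\Big(\frac{\gamma_1-1}{w_1},\dots,\frac{\gamma_n-1}{w_n}\Big)
\]
is compensated.
\end{corollary}

\begin{proof}
For $y\in\R^m$ put $a:=Wy-y$, $x:=\sum_sw_sy_{l(s)}$ and $t_s:=\sum_{i\in I_s}a_i=x-y_{l(s)}$. The only restriction on $a$ is $\sum_sw_st_s=0$, because $\ran(\Id-W)=\pi^\perp$. We have $\sum_sw_s(x^2-y_{l(s)}^2)=-\sum_sw_st_s^2$. Hence $-q(y)$ is a fixed positive multiple of
\[
\sum_sw_s\Big(\sum_{i\in I_s}\alpha_ia_i^2-t_s^2\Big).
\]
We maximize over $a$ with all $t_s$ fixed, using Lemma~\ref{l-const}(ii). If some $\gamma_s=+\infty$, then, since $n\geq2$, we can take $t_s=1$, and the pair is not admissible. Otherwise the supremum equals
\[
\sum_sw_s(\gamma_s-1)t_s^2=\sum_s\frac{\gamma_s-1}{w_s}(w_st_s)^2.
\]
By Lemma~\ref{l-const}(i), the stated condition is therefore equivalent to admissibility. Now use Theorem~\ref{t-main} and Example~\ref{ex-str}.
\end{proof}

\subsection{The range of the displacement}\label{ss-range}

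In this subsection $C=\HH$. For $v\in\HH^m$ write $\bar v:=\sum_i\pi_iv_i$, and put
\[
R:=\sum_{i\in I}\pi_i\ran(\Id-T_i).
\]

\begin{theorem}\label{t-range}
Consider the following conditions.
\begin{enumerate}
\item[$\mathrm{(i)}$] The pair $(W,\alpha)$ is rigid.
\item[$\mathrm{(ii)}$] For all $\alpha_i$-SPCs $T_i:\HH\to\HH$,
\[
\cl\ran(\Id-\Phi)=\{v:\bar v\in\cl R\},\qquad\intr\ran(\Id-\Phi)=\{v:\bar v\in\intr R\}.
\]
\item[$\mathrm{(iii)}$] For all $\alpha_i$-SPCs $T_i:\HH\to\HH$, each of which has a fixed point, $\inf_y\|y-\Phi(y)\|=0$.
\item[$\mathrm{(iv)}$] For all $\alpha_i$-demicontractions $T_i:\HH\to\HH$ with a common fixed point,
\[
\Fix\Phi=\Big\{(z,\dots,z):z\in\bigcap_{i\in I}\Fix T_i\Big\}.
\]
\end{enumerate}
Condition $\mathrm{(i)}$ implies the other three. If $\dim\HH\geq m$, then all four are equivalent.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). If $v=y-\Phi(y)$ and $x=Wy$, then $\bar x=\bar y$, and so $\bar v=\sum_i\pi_i(x_i-T_i(x_i))\in R$. The map $v\mapsto\bar v$ is continuous and open, which gives both inclusions ``$\subseteq$''. For the converse inclusions we may replace $T_i$ by $T_i+v_i$. Hence it suffices to assume that $\Fix\Phi=\emptyset$ and to prove two claims:
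\begin{enumerate}
\item[(a)] if $0\in\cl R$, then $\inf_y\|y-\Phi(y)\|=0$;
\item[(b)] $0\notin\intr R$.
\end{enumerate}

By Lemma~\ref{l-plane} the pair is admissible. Let
\[
y:=Y_\theta(0),\qquad x:=Wy,\qquad \omega:=\max_{i,k}\|y_i-y_k\|.
\]
These quantities depend on $\theta$, and all limits below are taken as $\theta\to1$. By Lemma~\ref{l-reg}(ii), $\|y\|\to\infty$.

We first show that
\begin{equation}\label{e-omega}
\omega=o(\|y\|).
\end{equation}
Here we use the original constants $\alpha_i$. We have $Q_i(x_i,T_i(x_i)-T_i(0))\geq0$, and by (\ref{e-res}), $T_i(x_i)-T_i(0)=y_i+o(\|y\|)$. Thus $Q_i(x_i,y_i)\geq-o(\|y\|^2)$. For each $\theta$, map the span of $y_1,\dots,y_m$ linearly and isometrically into $\R^m$. The images of $y/\|y\|$ lie in a compact set, and each of their cluster points satisfies (\ref{e-rigid}). By rigidity each cluster point is constant, which proves (\ref{e-omega}).

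Now fix $d\in R$, and write $d=\sum_i\pi_id_i$ with $d_i=z_i-T_i(z_i)$. Put $b_i:=Q_i(x_i-z_i,y_i-T_i(z_i))$. For $i\notin J$ we have $b_i\geq0$. For $j\in J$ we have
\[
y_j-T_j(z_j)=\theta\big(T_j(x_j)-T_j(z_j)\big)+(1-\theta)\big(-T_j(z_j)\big).
\]
Hence (\ref{e-conc}), (\ref{e-Q1}) and $\alpha_j\geq0$ give
\[
b_j\geq(1-\theta)\big(\|x_j-z_j\|^2-\|T_j(z_j)\|^2\big)\geq\frac{1-\theta}2\|x_j\|^2-O(1).
\]
On the other hand, $\|x_i-y_k\|\leq\omega$ for all $i,k$. Therefore (\ref{e-Q3}) gives
\begin{align*}
b_i&=2\langle x_i-z_i,x_i-y_i-d_i\rangle-(1-\alpha_i)\|x_i-y_i-d_i\|^2\\
&=Q_i(x_i,y_i)-2\langle y_1,d_i\rangle+O(1+\omega).
\end{align*}
We multiply by $\pi_i$, sum over $i$, and use $q(y)\geq0$. This yields a constant $K_d$, independent of $\theta$, such that
\begin{equation}\label{e-BH}
\frac{1-\theta}2\sum_{j\in J}\pi_j\|x_j\|^2+2\langle y_1,d\rangle\leq K_d(1+\omega).
\end{equation}
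By (\ref{e-omega}), $\|x_j\|/\|y\|\to1$ and $\|y_1\|/\|y\|\to1$. Dividing (\ref{e-BH}) by $\|y\|$, we obtain
\[
\Big(\sum_{j\in J}\pi_j\Big)\limsup_{\theta\to1}\,(1-\theta)\|y\|\leq4\|d\|.
\]
If $0\in\cl R$, then $\|d\|$ can be arbitrarily small. Thus $(1-\theta)\|y\|\to0$, and (\ref{e-res}) proves (a).

Suppose that $0\in\intr R$. By (\ref{e-BH}), for each $d$ in some ball centered at $0$, the numbers $\langle y_1,d\rangle/(1+\omega)$ are bounded above. The uniform boundedness principle gives $\|y_1\|=O(1+\omega)=o(\|y\|)$. This contradiction proves (b).

(ii)$\Rightarrow$(iii). If each $T_i$ has a fixed point, then $0\in R$.

(i)$\Rightarrow$(iv). Let $z$ be a common fixed point and let $y\in\Fix\Phi$. The vectors $y_i-z$ satisfy (\ref{e-rigid}). Hence all $y_i$ coincide, and their common value is fixed by every $T_i$. The converse inclusion is clear.

Finally, let $\dim\HH\geq m$ and suppose that (i) fails. We show that (iii) and (iv) fail. Choose a nonconstant $y\in\HH^m$ satisfying (\ref{e-rigid}). Put $x:=Wy$ and $a:=x-y$, so that $a\neq0$. By (\ref{e-Q3}), $2\langle x_i,a_i\rangle\geq(1-\alpha_i)\|a_i\|^2$. Define
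\[
A_iz:=\frac{\langle z,a_i\rangle}{\langle x_i,a_i\rangle}\,a_i\ \text{ if }a_i\neq0,\qquad A_i:=0\ \text{ if }a_i=0 .
\]
These operators are self-adjoint and positive semidefinite. By (\ref{e-Q3}), $L_i:=\Id-A_i$ is an $\alpha_i$-SPC. Moreover, $L_i0=0$ and $L_ix_i=y_i$. Thus the network operator $\Phi_0$ of the $L_i$ has the nonconstant fixed point $y$, and (iv) fails.

Let $E:=\operatorname{span}\{a_i:i\in I\}$. The projection $P_E$ commutes with each $L_i$, so $y':=(P_Ey_i)_{i\in I}$ is a fixed point of $\Phi_0$. It is nonzero because $Wy'-y'=a$. Let $\Phi_0^*$ be the adjoint with respect to the usual inner product of $\HH^m$. The finite-dimensional space $E^m$ is invariant under $\Phi_0$ and $\Phi_0^*$. Hence there is a nonzero $\varphi\in E^m$ with $\Phi_0^*\varphi=\varphi$, that is, $\varphi_k=\sum_iw_{ik}L_i\varphi_i$ for all $k$.

If $A_i\varphi_i=0$ for all $i$, then $\varphi=W^\top\varphi$, so $\varphi_i=\pi_ig$ for some $g\in E$. This $g$ is orthogonal to every $a_i$, so $g=0$, which is impossible. Thus $A_k\varphi_k\neq0$ for some $k$. Put $T_k(z):=L_kz+A_k\varphi_k$, and $T_i:=L_i$ for $i\neq k$. Each $T_i$ has a fixed point, since $T_k(\varphi_k)=\varphi_k$. However,
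\[
\langle\varphi,z-\Phi(z)\rangle=-\langle\varphi_k,A_k\varphi_k\rangle<0\qquad\text{for all }z\in\HH^m.
\]
This number does not depend on $z$, so (iii) fails.
\end{proof}

The following corollary contains formula (\ref{e-BM}) of \cite{BM20} and determines its full range of validity.

\begin{corollary}\label{c-range}
Let $m\geq2$.
\begin{enumerate}
\item[$\mathrm{(i)}$] Suppose that $\alpha$ is compensated and $\alpha_i+\alpha_k<0$ for all $i\neq k$. Then, for all $\alpha_i$-SPCs $T_i:\HH\to\HH$, the sets $\ran(\Id-T_m\cdots T_1)$ and $\sum_i\ran(\Id-T_i)$ have the same closure and the same interior.
\item[$\mathrm{(ii)}$] For any other $\alpha$, if $\dim\HH\geq m$, then there are affine $\alpha_i$-SPCs $T_i:\HH\to\HH$, each with a fixed point, such that $\inf_x\|x-T_m\cdots T_1(x)\|>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{l-cyc}, the assumption in (i) is equivalent to rigidity for the cyclic matrix. The first set in (i) is contained in the second by telescoping. The remaining assertions follow from Theorem~\ref{t-range}, the example in its proof, and Example~\ref{ex-cyc}.
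\end{proof}

\begin{remark}
Equality in (\ref{e-intro}) is always allowed in Corollary~\ref{c-comp}. In Corollary~\ref{c-range} it is excluded for $m=2$, but allowed for every $m\geq3$.
\end{remark}

\section{Convergence of the regularized solutions}\label{s-conv}

The proof of Lemma~\ref{l-reg} constructs $Y_\theta(u)$ by finitely many nested Banach iterations, which use only the operators $T_i$ and convex combinations. We make no claim about the efficiency of this procedure. We show that the resulting path converges strongly, also when the composition is not a pseudocontraction. For one NE operator this is Browder's theorem \cite{Bro67}.

\begin{theorem}\label{t-path}
Let $(W,\alpha)$ be admissible, let $C$ be nonempty, closed and convex, and let $T_i:C\to C$ be an $\alpha_i$-SPC, $i\in I$. Let $u\in C^J$. If $\Fix\Phi\neq\emptyset$, in particular if $C$ is bounded, then $Y_\theta(u)$ converges strongly to a fixed point of $\Phi$ as $\theta\to1$.
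\end{theorem}

\begin{proof}
Put $y^\theta:=Y_\theta(u)$. For $\eta\in\HH^m$ and $\xi:=W\eta$, define
\[
\Gamma(\eta):=\sum_{j\in J}\pi_j\big((1+\alpha_j)\|\xi_j\|^2+(1-\alpha_j)\|\eta_j\|^2\big),\qquad g_j(\eta):=\alpha_j\xi_j+(1-\alpha_j)\eta_j .
\]
Every $y^*\in\Fix\Phi$ satisfies $y^*=Y_\theta((y_j^*)_{j\in J})$ for all $\theta$. Thus $y^\theta$ is bounded, by Lemma~\ref{l-reg}(i). We apply (\ref{e-key}) with $\eta=y^\theta-y^*$ and $d_j=u_j-y_j^*$. Since $\zeta_j-\eta_j=(1-\theta)(\zeta_j-d_j)\to0$, expanding by (\ref{e-Q2}) gives
\begin{equation}\label{e-path}
\Gamma(y^\theta-y^*)\leq2\sum_{j\in J}\pi_j\langle u_j-y_j^*,g_j(y^\theta-y^*)\rangle+o(1).
\end{equation}

Every sequence $\theta_n\to1$ has a subsequence along which $y^{\theta_n}$ converges weakly. By Lemma~\ref{l-reg}(ii), the limit is a fixed point, so we may take it as $y^*$ in (\ref{e-path}). The right-hand side then tends to $0$ along the subsequence. Hence the coordinates with indices in $J$ converge strongly. By the equality in (\ref{e-max}), so do the others.

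It remains to show that any two such limits $y'$ and $y''$ coincide. Put $\eta:=y'-y''$. Apply (\ref{e-path}) with $y^*=y''$ along a sequence converging to $y'$, and then with the roles exchanged. Adding the two limiting inequalities gives $\Gamma(\eta)\leq\sum_J\pi_j\langle\eta_j,g_j(\eta)\rangle$. On the other hand, (\ref{e-Q2}) yields
\[
2\sum_{j\in J}\pi_j\langle\eta_j,g_j(\eta)\rangle=\Gamma(\eta)-\sum_{j\in J}\pi_jQ_j((W\eta)_j,\eta_j)\leq\Gamma(\eta),
\]
because $y'$ and $y''$ are fixed points. Thus $\Gamma(\eta)=0$, and (\ref{e-max}) gives $\eta=0$.
\end{proof}

We finish with three examples. In the first two, all operators map a noncompact bounded closed convex set into itself. Whenever a fixed point is guaranteed, Theorem~\ref{t-path} provides a path converging to one.

\begin{example}
Consider a composition, in any order, of one $\beta$-SPC, where $\beta\in(0,1)$, and $k\geq1$ FNE operators. The known composition rule gives an SPC, and hence a fixed point, if $\beta<1/(k+1)$. By Corollary~\ref{c-comp}, the exact condition for a fixed point to be guaranteed is $\beta\leq1/k$. In particular, \textit{any} SPC composed with one FNE operator has a fixed point. If the FNE operator is replaced by an NE operator, then this statement fails for every $\beta>0$.
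\end{example}

\begin{example}
Let $T$ be a $\frac23$-SPC, and let $U$ and $V$ be FNE. Both $UT$ and $V$ have fixed points. The constants of these two strings are $\gamma_1=2$ and $\gamma_2=-1$. By Corollary~\ref{c-str}, the operator
\[
wUT+(1-w)V,\qquad w\in(0,1),
\]
has a fixed point for all such $T,U,V$ if and only if $w\geq\frac13$. Thus existence can fail precisely when the string $UT$ has a \textit{small} weight.

Next, let $T,T'$ be $\alpha_1$-SPCs and let $U,U'$ be $\alpha_2$-SPCs. The operator $\frac12(UT+U'T')$ has a fixed point for all such operators if and only if $\gamma(\alpha_1,\alpha_2)\leq1$, that is, $\alpha_1+\alpha_2\leq\alpha_1\alpha_2$. Hence both curves found in \cite{Ceg23} are exact thresholds for existence: one for a single composition, and the other for the average of two.
\end{example}

\begin{example}
Let $C_1,C_2,C_3\subseteq\HH$ be nonempty, closed and convex, possibly without a common point. Put $S:=P_{C_3}P_{C_2}(P_{C_1})_\lambda$, so that $\alpha=(1-2/\lambda,-1,-1)$. The theorem of \cite{BM20} covers $\lambda\leq2$, and the composition rule makes $S$ an SPC for $\lambda<3$. Corollary~\ref{c-range} applies for all $\lambda\in(0,4]$ and gives $\inf_x\|x-S(x)\|=0$.

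If one set $C_i$ is bounded, then $\Id-P_{C_i}$ is surjective. Indeed, $P_{C_i}(p+v)=p$ whenever $p$ maximizes $\langle v,\cdot\rangle$ on $C_i$. In this case the equality of interiors in Corollary~\ref{c-range} shows that $\Id-S$ is surjective. In particular, $S$ has a fixed point for all $\lambda\in(0,4]$.
\end{example}

\section{Appendix}

\begin{lemma}\label{l-max}
Let $\emptyset\neq J\subseteq I$ and $W':=(w_{ik})_{i,k\notin J}$. Then $(W')^n\to0$. If $s\in\R^m$ and $s_i\leq(Ws)_i$ for all $i\notin J$, then $\max_{i\in I}s_i=\max_{j\in J}s_j$.
\end{lemma}

\begin{proof}
The $i$-th row sum of $(W')^n$ is the probability that the Markov chain with matrix $W$, started at $i$, avoids $J$ for $n$ steps. By irreducibility, all these sums are less than $1$ for $n=m$. Hence $(W')^n\to0$. For the second assertion, subtract a constant so that $\max_Js_j=0$. Then $s':=(s_i)_{i\notin J}$ satisfies $s'\leq W's'$, and so $s'\leq(W')^ns'\to0$.
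\end{proof}

\begin{lemma}\label{l-const}
Let $c\in\R^n$.
\begin{enumerate}
\item[$\mathrm{(i)}$] For $n\geq2$, the vector $c$ is compensated if and only if $\sum_ic_ia_i^2\leq0$ for all $a\in\R^n$ with $\sum_ia_i=0$.
\item[$\mathrm{(ii)}$] We have $\sup\{\sum_ic_ia_i^2:\sum_ia_i=t\}=\gamma(c)t^2$ for $t\neq0$. If $\gamma(c)$ is finite, this also holds for $t=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $n\geq2$, $c_j>0$, and $c_i<0$ for $i\neq j$. Put $\sigma:=\sum_{i\neq j}1/|c_i|$. For numbers or vectors $a_i$ with sum $t$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e-CS}
\sum_ic_i\|a_i\|^2\leq c_j\|a_j\|^2-\frac1\sigma\|t-a_j\|^2.
\end{equation}
Equality holds if and only if $c_ia_i$ is the same for all $i\neq j$, and it can be attained for any $a_j$ and $t$. For $t=0$, the right-hand side is always nonpositive if and only if $1/c_j-\sigma\geq0$. For $t=1$, it is bounded above in $a_j$ if and only if $1/c_j-\sigma>0$, and its maximum is then $(1/c_j-\sigma)^{-1}$. Since $1/c_j-\sigma=\sum_i1/c_i$, this proves (i), and (ii) with $t=1$, in the present case.

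If $c_j>0$ and $c_k\geq0$ for some $k\neq j$, then the form is unbounded above for every $t$, as one sees by varying $a_j$ and $a_k$ with their sum fixed. If all $c_i\leq0$, then (i) is clear. In that case the supremum for $t=1$ is $0$ if some $c_i=0$, and otherwise it is $(\sum_i1/c_i)^{-1}$ by the Cauchy--Schwarz inequality. The case $n=1$ of (ii) is trivial.

Homogeneity gives (ii) for all $t\neq0$. If $\gamma(c)$ is finite, then the inequality $\sum_ic_ia_i^2\leq\gamma(c)(\sum_ia_i)^2$ extends to $t=0$ by continuity.
\end{proof}

\begin{lemma}\label{l-cyc}
Let $m\geq2$ and let $W$ be the cyclic matrix. Then $(W,\alpha)$ is rigid if and only if $\alpha$ is compensated and $\alpha_i+\alpha_k<0$ for all $i\neq k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l-plane}, (\ref{e-qcyc}) and Lemma~\ref{l-const}(i), we may assume that $\alpha$ is compensated. Then $\alpha_i+\alpha_k\leq0$ for all $i\neq k$.

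Suppose that $\alpha_j+\alpha_k=0$ for some $j<k$. Put $y_i:=-1-\alpha_j$ for $j\leq i<k$, and $y_i:=1-\alpha_j$ otherwise. Then $Q_i(y_{i-1},y_i)=0$ for all $i$, so the pair is not rigid.

Conversely, suppose that all these sums are negative, and let $y$ satisfy (\ref{e-rigid}). Put $a_i:=y_{i-1}-y_i$. By admissibility, all inequalities in (\ref{e-rigid}) are equalities, and $\sum_i\alpha_i\|a_i\|^2=0$. If all $\alpha_i\leq0$, then at most one of them is zero. Hence at most one $a_i$ is nonzero, and $\sum_ia_i=0$ gives $a=0$.

Now let $\alpha_j>0$. If $\sum_i1/\alpha_i>0$, then (\ref{e-CS}) gives $a_j=0$, and therefore $a=0$. If $\sum_i1/\alpha_i=0$, then $m\geq3$, since otherwise $\alpha_1+\alpha_2=0$. Equality in (\ref{e-CS}) gives a vector $b$ with $a_i=b/\alpha_i$ for all $i\neq j$. For these $i$, the equality $Q_i(y_{i-1},y_i)=0$ reads
\[
\langle b,y_{i-1}+y_i\rangle=-\|b\|^2.
\]
Since $m\geq3$, there are two cyclically consecutive indices $i,i+1$ different from $j$. Subtracting their equations, we obtain
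\[
0=\langle b,a_i+a_{i+1}\rangle=\Big(\frac1{\alpha_i}+\frac1{\alpha_{i+1}}\Big)\|b\|^2.
\]
Both constants are negative, so $b=0$, and again $a=0$.
\end{proof}

\begin{thebibliography}{BMMW12}

\bibitem[BCP20]{BCP20} S. Bartz, R. Campoy and H. M. Phan, Demiclosedness principles for generalized nonexpansive mappings, \textit{J. Optim. Theory Appl.} \textbf{186} (2020), 759--778.

\bibitem[BDP22]{BDP22} S. Bartz, M. N. Dao and H. M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, \textit{J. Global Optim.} \textbf{82} (2022), 351--373; arXiv:1910.14185.

\bibitem[Bau03]{Bau03} H. H. Bauschke, The composition of projections onto closed convex sets in Hilbert space is asymptotically regular, \textit{Proc. Amer. Math. Soc.} \textbf{131} (2003), 141--146.

\bibitem[BMMW12]{BMMW12} H. H. Bauschke, V. Mart\'{\i}n-M\'arquez, S. M. Moffat and X. Wang, Compositions and convex combinations of asymptotically regular firmly nonexpansive mappings are also asymptotically regular, \textit{Fixed Point Theory Appl.} 2012:53.

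\bibitem[BM20]{BM20} H. H. Bauschke and W. M. Moursi, On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings, \textit{Found. Comput. Math.} \textbf{20} (2020), 1653--1666; arXiv:1809.01196.

\bibitem[BH76]{BH76} H. Brezis and A. Haraux, Image d'une somme d'op\'erateurs monotones et applications, \textit{Israel J. Math.} \textbf{23} (1976), 165--186.

\bibitem[Bro67]{Bro67} F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, \textit{Arch. Rational Mech. Anal.} \textbf{24} (1967), 82--90.

\bibitem[BP67]{BP67} F. E. Browder and W. V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, \textit{J. Math. Anal. Appl.} \textbf{20} (1967), 197--228.

\bibitem[Ceg23]{Ceg23} A. Cegielski, Strict pseudocontractions and demicontractions, their properties and applications, arXiv:2307.07337 (2023).

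\bibitem[CRZ25]{CRZ25} A. Cegielski, S. Reich and R. Zalas, Regularity of the product of two relaxed cutters with relaxation parameters beyond two, arXiv:2502.06642 (2025).

\bibitem[CEH01]{CEH01} Y. Censor, T. Elfving and G. T. Herman, Averaging strings of sequential iterations for convex feasibility problems, in: \textit{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, Elsevier, 2001, 101--113.

\bibitem[CP20]{CP20} P. L. Combettes and J.-C. Pesquet, Deep neural network structures solving variational inequalities, \textit{Set-Valued Var. Anal.} \textbf{28} (2020), 491--518.

\bibitem[GM21]{GM21} P. Giselsson and W. M. Moursi, On compositions of special cases of Lipschitz continuous operators, \textit{Fixed Point Theory Algorithms Sci. Eng.} (2021); arXiv:1912.13165.

\bibitem[LS85]{LS85} P. K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, \textit{Proc. Amer. Math. Soc.} \textbf{93} (1985), 633--639.

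\bibitem[OY02]{OY02} N. Ogura and I. Yamada, Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping, \textit{Numer. Funct. Anal. Optim.} \textbf{23} (2002), 113--137.

\bibitem[WK20]{WK20} E. Winston and J. Z. Kolter, Monotone operator equilibrium networks, \textit{Advances in Neural Information Processing Systems} \textbf{33} (2020).

\end{thebibliography}

\end{document}
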